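# Posterior simulation for bipartite graphs with general Lévy measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the tractability of Caron's model for random bipartite graphs extends beyond the generalized gamma process. Suppose that the weights on both sides come from completely random measures with jumps bounded by a constant, and that one-dimensional integrals and draws are available. We show that, for every observed graph, the posterior can be approximately sampled and the marginal likelihood estimated to any relative accuracy in polynomial time. The Lévy intensities need not be smooth, unimodal or conjugate. The degree of the polynomial is very large and depends on the bound. The result follows from an approximation scheme for two-layer ferromagnets with arbitrary fields, valid at every temperature when all couplings are within a constant factor of each other.

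We also prove three lower bounds. If the intensity is part of the input and jumps of order $\sqrt{\log N}$ are allowed on $N$ vertices, approximating the marginal likelihood is #BIS-hard. For the unipartite version of the model it is NP-hard even with jumps at most one. Finally, Caron's Gibbs sampler can need exponentially many sweeps under a fixed beta process prior.

## 1 Introduction

Bipartite networks record which items of one type, called *readers*, are linked to which items of another type, called *books*. Caron [4] proposed a Bayesian nonparametric model for them in which reader $i$ reads book $j$ with probability $1-\exp(-\gamma_iw_j)$, the weights being the jumps of completely random measures (CRM). The model and its conditional distributions are given for general Lévy measures, while the computations use a Gibbs sampler and the generalized gamma process.

When the $\gamma_i$ are known, the posterior factorizes over books. When both sets of weights are unknown, each reader interacts with each book, and the posterior can have many modes. We ask whether inference remains tractable in that case for a general Lévy measure.

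After reversing the order of the book weights, the posterior is a ferromagnetic spin system in which the priors and the degrees act as external fields. Jerrum and Sinclair [14] gave a fully polynomial randomized approximation scheme (FPRAS) for Ising ferromagnets whose fields all have the same sign. With mixed signs, the problem is equivalent to #BIS, the problem of counting independent sets in a bipartite graph [6, 10]. No FPRAS is known for #BIS, although Liu and Yin [17] recently gave a subexponential algorithm.

Several special cases are understood. Koehler, Lee and Risteski [16] allow arbitrary fields, in time exponential in the number of eigenvalues of the interaction matrix outside an interval of length one. For our couplings that number can be proportional to the dimension. Mean-field methods [7, 13] approximate the log-partition function with an additive error that grows polynomially in this regime. Other algorithms require a condition on the fields [8], or concern dense regular graphs, expanders and related graph classes [3, 18, 19]. To our knowledge, none of them covers the worst-case couplings and fields that arise here.

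In this paper we use a particular feature of Caron's likelihood. An edge and a non-edge produce interactions of the same sign, and of comparable strength when the weights are bounded. We prove that every two-layer ferromagnet with comparable couplings has an FPRAS and a polynomial-time approximate sampler, whatever the temperature and the single-site distributions (Theorem 2). This gives polynomial-time inference for Lévy measures supported in a fixed bounded interval (Theorem 1). Examples include the beta and stable beta processes [11, 20], truncated generalized gamma processes, and sums of these.

We then show that, under the usual complexity assumptions, neither the bound on the jumps nor the bipartite structure can be removed (Propositions 7 and 8). The Gibbs sampler cannot replace our algorithm either (Proposition 9). Hyperparameters are fixed throughout.

## 2 Statistical Model

### 2.1 The model and its posterior

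Let $G=\sum_jw_j\delta_{\theta_j}$ and $\Gamma=\sum_i\gamma_i\delta_{\tilde\theta_i}$ be independent homogeneous CRMs. Their Lévy intensities $\lambda$ and $\lambda_\gamma$ both satisfy

$$\int_0^\infty\lambda(w)\,dw=\infty,\qquad\int_0^\infty(1-e^{-w})\lambda(w)\,dw<\infty.\tag{1}$$

Let $g$ and $g_\gamma$ be the laws of their total masses. Given the weights, edges appear independently with probabilities $1-e^{-\gamma_iw_j}$. We observe the adjacency matrix $z$ of the $n$ readers and $K$ books that are not isolated, and we put $N=n+K$.

Write $\gamma_0$ and $w_0$ for the total weights of the unobserved readers and books, and set $z_{0j}=z_{i0}=0$. By the Palm formula for Poisson processes, the posterior is

$$\frac1{\mathcal M(z)}\prod_{i=0}^n\prod_{j=0}^K(1-e^{-\gamma_iw_j})^{z_{ij}}e^{-(1-z_{ij})\gamma_iw_j}\;g_\gamma(d\gamma_0)\,g(dw_0)\prod_{i=1}^n\lambda_\gamma(\gamma_i)d\gamma_i\prod_{j=1}^K\lambda(w_j)dw_j.\tag{2}$$

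The normalizing constant $\mathcal M(z)$ is the marginal likelihood, up to a factor that does not depend on the intensities.

We assume *one-dimensional access* to the prior. This means that we can evaluate the mass of an interval under $g$, $g_\gamma$, $w^m\lambda(w)dw$ and $\gamma^m\lambda_\gamma(\gamma)d\gamma$ for $m\ge1$, and can draw from these measures restricted to an interval. Running times count these calls and arithmetic operations on real numbers, including $\exp$ and $\log$. The *size of the prior* is an upper bound on the two mean total masses and on $|\log v|$ for each nonzero mass $v$ returned.

**Theorem 1** *Fix $R>0$. Suppose that $\lambda$ and $\lambda_\gamma$ vanish outside $(0,R]$ and that we have one-dimensional access to the prior. Given any $z$ and $\varepsilon\in(0,1)$, a randomized algorithm returns*

- *a draw whose law is within $\varepsilon$ of (2) in total variation, and*
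- *an estimate of $\mathcal M(z)$ with relative error at most $\varepsilon$, with probability at least $1-\varepsilon$.*

*Its running time is polynomial in $N$, $1/\varepsilon$ and the size of the prior, with a degree that depends only on $R$.*

### 2.2 A ferromagnetic representation

Fix $h>0$. A *chain* of length $m$ is the set of the $m+1$ vectors $h(1,\dots,1,0,\dots,0)\in\mathbb R^m$. Let $X$ and $Y$ be products of chains, each of total dimension at most $d$. Let $\mu$ and $\nu$ be probability measures on $X$ and $Y$ under which the chains are independent. For a matrix $C$ with entries in $[\kappa,1]$, where $0<\kappa\le1$, define

$$\pi(x,y)=\frac1Z\,\mu(x)\nu(y)\,e^{\langle x,Cy\rangle}.\tag{3}$$

Put $\ell=\log(1/\min\mu)+\log(1/\min\nu)$, with minima taken over the supports. For a vector $u$, called a *field*, let $\mu_u(x)\propto\mu(x)e^{\langle u,x\rangle}$. This is again a product measure.

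With chains of length one, (3) is a restricted Boltzmann machine with arbitrary biases and with all weights in $[\kappa h^2,h^2]$.

**Theorem 2** *Fix $\kappa\in(0,1]$. In time polynomial in $d$, $\ell$ and $|\log h|$, one can compute a list $\mathcal U$ of fields such that*

$$\max_{u\in\mathcal U}\mu_u(S)\ge\left(\frac{\pi(x\in S)}{(d+1)^2}\right)^{102/\kappa^2}\quad\text{for every }S\subset X.\tag{4}$$

*In time polynomial in these quantities and $1/\varepsilon$, one can sample $\pi$ within total variation $\varepsilon$, and estimate $Z$ within relative error $\varepsilon$ with probability at least $1-\varepsilon$.*

We prove Theorem 2 in Section 3. The reduction of Theorem 1 to it uses the threshold encoding of ordered variables familiar from submodular optimization [2, 12].

**Proof of Theorem 1.** Let $R_0$ be the maximum of $R$ and the size of the prior divided by $\varepsilon$. Given the other variables, $w_0$ has the law $g$ tilted by a nonincreasing function. By Markov's inequality, it exceeds $R_0$ with posterior probability at most $\varepsilon$. The same holds for $\gamma_0$. We therefore restrict to $\gamma_0,w_0\le R_0$, at a cost $O(\varepsilon)$ in both tasks.

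Put $f_0(t)=t$ and $f_1(t)=-\log\big((1-e^{-t})/t\big)$. For each edge, move the factor $\gamma_iw_j$ into the priors. Then (2) is a product of finite one-dimensional measures multiplied by $\exp(-\sum_{ij}f_{z_{ij}}(\gamma_iw_j))$.

We have $0\le f_0',f_1'\le1$. Rounding every weight in this exponent down to a multiple of $h=\varepsilon/(2R_0(N+1)^2)$ thus changes it by at most $\varepsilon$. After rounding, it suffices to sample the grid cells of the weights and then draw each weight within its cell.

For $z\in\{0,1\}$ we have $f_z(\gamma w)=\int_0^\gamma\int_0^w\varphi_z(st)\,dt\,ds$, where $\varphi_z(t)=(tf_z'(t))'$. Explicitly,

$$\varphi_0=1,\qquad\frac{e^{-t}}2\le\varphi_1(t)=\frac{te^t-e^t+1}{(e^t-1)^2}\le\frac12.\tag{5}$$

To check the inequalities, compare the coefficients of $t^m/m!$, $m\ge2$, in the three functions $e^{-t}(e^t-1)^2$, $2(te^t-e^t+1)$ and $(e^t-1)^2$. They are $1+(-1)^m$, $2(m-1)$ and $2^m-2$.

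Encode the cells by $x_{il}=h\mathbf 1\{\gamma_i\ge lh\}$ and $y_{jl}=h\mathbf 1\{w_j<lh\}$. Here $1\le l\le R/h$, or $1\le l\le R_0/h$ for the index $0$. The coordinates of each book are listed in reverse order, so that they form a chain. Let $C_{il,jl'}$ be the average of $\varphi_{z_{ij}}(st)$ over $[(l-1)h,lh]\times[(l'-1)h,l'h]$. The rounded exponent is then

$$\langle x,Cy\rangle-h\langle x,C\mathbf 1\rangle.$$

Absorbing the second term into $\mu$ gives (3), with $\kappa=e^{-R^2}/2$ by (5). The quantities $d$ and $\ell$ are polynomially bounded, and the normalizing constants of $\mu$ and $\nu$ are products of one-dimensional sums. Apply Theorem 2 and rescale $\varepsilon$. ∎

## 3 Posterior simulation

We first show that fixing the total masses of $x$ and $y$ makes $\pi$ close to a product measure, provided those masses are not too unlikely. We then find that product measure by a local search that halves its error bound at every step.

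### 3.1 Notation

We write $|a|$ for the sum of the coordinates of $a$. Inequalities, positive parts $a^+$, maxima $\vee$ and minima $\wedge$ are coordinatewise. A scalar added to a vector is added to each coordinate. Put $M=\max(1,hd)$.

Let $\Phi(u)=\log\mathbb E_\mu e^{\langle u,x\rangle}$, and let $A(u)=\nabla\Phi(u)$ be the mean of $\mu_u$. The map $A$ is nondecreasing, because coordinates in one chain have nonnegative covariance and distinct chains are independent.

Each $a$ in the convex hull of $\operatorname{supp}\mu$ is the mean of a unique product measure. Let $I(a)$ be the Kullback–Leibler divergence of that measure from $\mu$. Any law $\rho$ with mean $a$ satisfies $\mathrm{KL}(\rho\|\mu)\ge I(a)$. The divergence of the same product measure from $\mu_u$ is

$$I_u(a)=I(a)-\langle u,a\rangle+\Phi(u)\ge0,$$

which vanishes at $a=A(u)$.

On a chain, the probabilities of the states are $(a_l-a_{l+1})/h$, with $a_0=h$ and $a_{m+1}=0$. Hence $I$ is a sum of extended-valued convex functions of such differences. It is therefore convex and submodular:

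$$I(a\vee a')+I(a\wedge a')\le I(a)+I(a').\tag{6}$$

Define $\Psi,B,J,J_v$ in the same way from $\nu$. The *gap* of a pair of means is the divergence of the corresponding product measure from $\pi$:

$$\Delta(a,b)=\log Z+I(a)+J(b)-\langle a,Cb\rangle\in[0,M^2+\ell].$$

It can be evaluated up to the additive constant $\log Z$, and it satisfies

$$\Delta(a,b)=\Delta(A(Cb),b)+I_{Cb}(a)=\Delta(a,B(C^\top a))+J_{C^\top a}(b).\tag{7}$$

In particular, $I_{Cb}(a)$ and $J_{C^\top a}(b)$ are at most $\Delta(a,b)$.

### 3.2 Characterization of the conditional distributions

**Proposition 3** *Let $\pi(x\in S)=\delta>0$, and put $L=(1+1/\kappa)\log((d+1)^2/\delta)$. There are a law $\rho_1$ on $S$ and a pair $(a,b)$, with $|a|,|b|\in h\mathbb Z$, such that*

$$\Delta(a,b)\le L\qquad\text{and}\qquad\mathrm{KL}(\rho_1\|\mu_{Cb})\le L.$$

**Proof.** We use duplicated variables, as in Ginibre's proof of the Griffiths inequalities [9]. Let $(x,y)$ and $(x',y')$ be independent draws from $\pi$, and condition on the unordered pair of states in every chain. Then $x-x'=\sum_is_i\xi_i$ and $y-y'=\sum_jt_j\eta_j$. Here $\xi_i$ and $\eta_j$ are fixed nonnegative vectors, each supported on one chain, and $s_i,t_j$ are signs. Since

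$$\langle x,Cy\rangle+\langle x',Cy'\rangle=\tfrac12\langle x+x',C(y+y')\rangle+\tfrac12\langle x-x',C(y-y')\rangle,$$

the signs have weights $\exp(\frac12\sum_{ij}s_it_j\langle\xi_i,C\eta_j\rangle)$.

Expand the sum of these weights in powers of the couplings. Every monomial in uniform signs has mean zero or one, so all coefficients are nonnegative. The sum therefore cannot increase when $C$ is replaced by a matrix $C'$ with $-C\le C'\le C$. The matrix $C'=C-2\kappa(\mathbf 1\mathbf 1^\top-C)$ has this property. Taking the ratio of the two sums and removing the conditioning gives

$$\mathbb E\exp\Big(\kappa\langle x-x',C(y-y')\rangle-\kappa(|x|-|x'|)(|y|-|y'|)\Big)\le1.\tag{8}$$

Choose $p,q$ such that the event $\{x\in S,\ |x|=p,\ |y|=q\}$ has probability at least $\delta/(d+1)^2$. Let $\rho$ be $\pi$ conditioned on this event, with first marginal $\rho_1$ and means $a,b$. Then $D=\mathrm{KL}(\rho\|\pi)\le\log((d+1)^2/\delta)$.

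Put $V=\mathbb E_\rho\langle x-a,C(y-b)\rangle$. Under $\rho\otimes\rho$, the exponent in (8) has mean $2\kappa V$. The variational formula for relative entropy gives $2\kappa V\le2D$. Also,

$$D=\log Z+\mathrm{KL}(\rho\|\mu\otimes\nu)-\langle a,Cb\rangle-V.$$

Since $\mathrm{KL}(\rho\|\mu\otimes\nu)\ge\mathrm{KL}(\rho_1\|\mu)+J(b)$, we obtain

$$\log Z+\mathrm{KL}(\rho_1\|\mu)+J(b)-\langle a,Cb\rangle\le D+D/\kappa\le L.$$

The left side is at least $\Delta(a,b)$, and it equals $\Delta(A(Cb),b)+\mathrm{KL}(\rho_1\|\mu_{Cb})$. ∎

The next two propositions follow from submodularity.

**Proposition 4** *If $|a|=|\hat a|$, $|b|=|\hat b|$, and both $\Delta(a,b)$ and $\Delta(\hat a,\hat b)$ are at most $E$, then $\Delta(\hat a,b)\le2E/\kappa$.*

**Proof.** Put $\alpha=|(a-\hat a)^+|=|(\hat a-a)^+|$ and $\beta=|(b-\hat b)^+|=|(\hat b-b)^+|$. Replace the two pairs by $(a\vee\hat a,b\vee\hat b)$ and $(a\wedge\hat a,b\wedge\hat b)$. The sum of the bilinear terms increases by

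$$\langle(a-\hat a)^+,C(\hat b-b)^+\rangle+\langle(\hat a-a)^+,C(b-\hat b)^+\rangle\ge2\kappa\alpha\beta.$$

By (6) and the nonnegativity of gaps, $2\kappa\alpha\beta\le2E$. Hence

$$\Delta(\hat a,b)+\Delta(a,\hat b)=\Delta(a,b)+\Delta(\hat a,\hat b)+\langle a-\hat a,C(b-\hat b)\rangle\le2E+2(1-\kappa)\alpha\beta\le2E/\kappa.\qquad∎$$

**Proposition 5** *For every mean $a$, field $u$ and scalar $s>0$,*

$$I_u(a\vee A(u+s))\le I_u(a)+s|(A(u+s)-a)^+|,\qquad s|(a-A(u+s))^+|\le I_u(a),\tag{9}$$

$$I_u(a\wedge A(u-s))\le I_u(a)+s|(a-A(u-s))^+|,\qquad s|(A(u-s)-a)^+|\le I_u(a).\tag{10}$$

*The same statements hold for $J$ and $B$.*

**Proof.** The submodular function $F=I_u-s|\cdot|$ is minimized at $a'=A(u+s)$. So $F(a\vee a')\le F(a)$ and $F(a\wedge a')\le F(a)$. Together with $I_u\ge0$, these give (9). For (10), use $I_u+s|\cdot|$. ∎

### 3.3 Approximating an unknown field

Put $\tau=\kappa/16$ and $T=17/\kappa$, so that $T\ge1+1/\tau$. Call two fields $u,\tilde u$ *$r$-close* if, for every law $\rho$,

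$$\mathrm{KL}(\rho\|\mu_{\tilde u})\le T\,\mathrm{KL}(\rho\|\mu_u)+r,$$

and the same holds with $u$ and $\tilde u$ exchanged.

Let $e=\tilde u-u$. Adding the nonnegative quantity $\tau^{-1}\mathrm{KL}(\rho\|\mu_{u-\tau e})$ to $\mathrm{KL}(\rho\|\mu_{\tilde u})$ cancels the terms involving the mean of $\rho$. By convexity of $\Phi$,

$$\begin{aligned}\mathrm{KL}(\rho\|\mu_{\tilde u})&\le(1+\tau^{-1})\mathrm{KL}(\rho\|\mu_u)+\Phi(\tilde u)-\Phi(u)-\tau^{-1}\big(\Phi(u)-\Phi(u-\tau e)\big)\\&\le T\,\mathrm{KL}(\rho\|\mu_u)+\langle e,A(\tilde u)-A(u-\tau e)\rangle.\end{aligned}\tag{11}$$

We will estimate a field by enumerating small samples of columns of $C$, as in approximation schemes for dense optimization problems [1, 15]. A sample of constant size does not approximate every coordinate. We therefore clip the estimate between two computable fields whose means are close.

**Proposition 6** *Given $(\hat a,\hat b)$ and $E\ge1$, one can compute in polynomial time a list $\mathcal L(\hat a,\hat b,E)$ of fields with the following property. Whenever $(a,b)$ and $(\hat a,\hat b)$ satisfy the assumptions of Proposition 4, some field in the list is $(1+E/(8T))$-close to $Cb$.*

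**Proof.** Write $u=Cb$, $\hat u=C\hat b$, $\hat v=C^\top\hat a$, $p=|\hat a|$ and $\beta=|(b-\hat b)^+|$. Then $\|u-\hat u\|_\infty\le\beta\le M$.

Include $\hat u$ in the list. If $\beta\le1/M$, it is $1$-close to $u$ by (11). For the remaining case, put $k=\lceil10^{11}\kappa^{-10}\rceil$. We carry out the construction below for all values $\tilde\beta=(1+k^{-1/2})^j/M\le2M$ with $j\ge0$. One of them satisfies $\beta\le\tilde\beta\le(1+k^{-1/2})\beta\le2\beta$, and we analyse that value. Set

$$s=\frac{\kappa\tilde\beta}8,\qquad t=\frac{8E}{\kappa^2\tilde\beta},\qquad W=\frac{264E}{\kappa^4\tilde\beta}.$$

*Step 1: an upper field.* Without using $(a,b)$, we construct $u^\uparrow$ such that

$$u^\uparrow\ge u+s,\qquad|A(u^\uparrow)|\le p+W.\tag{12}$$

Let $\bar a=\hat a\vee A(\hat u+2\tilde\beta)$ and $\bar b=\hat b\vee B(\hat v+t)$. Put $P_1=|\bar a-\hat a|$ and $P_2=|\bar b-\hat b|$. Expanding the bilinear term and applying (9) gives

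$$\begin{aligned}0\le\Delta(\bar a,\bar b)&=\Delta(\hat a,\hat b)+I_{\hat u}(\bar a)-I_{\hat u}(\hat a)+J_{\hat v}(\bar b)-J_{\hat v}(\hat b)-\langle\bar a-\hat a,C(\bar b-\hat b)\rangle\\&\le E+2\tilde\beta P_1+tP_2-\kappa P_1P_2.\end{aligned}$$

Suppose first that $P_2>4\tilde\beta/\kappa$. Then $\kappa P_1P_2/2\le E+tP_2$, so $P_1\le E/(2\tilde\beta)+2t/\kappa\le W$. The field $u^\uparrow=\hat u+2\tilde\beta$ satisfies (12).

Suppose next that $P_2\le4\tilde\beta/\kappa$, and take $u^\uparrow=C\bar b-s$. By (9), (7) and Proposition 4,

$$|(b-\bar b)^+|\le J_{\hat v}(b)/t\le\Delta(\hat a,b)/t\le\kappa\tilde\beta/4.$$

Also $|(\bar b-b)^+|\ge|(\hat b-b)^+|=\beta\ge\tilde\beta/2$. Every coordinate of $C(\bar b-b)$ is therefore at least $\kappa\tilde\beta/2-\kappa\tilde\beta/4=2s$, which proves the first part of (12). By (10), (7) and (9),

$$|A(u^\uparrow)|-p\le\frac{I_{C\bar b}(\hat a)}s\le\frac{\Delta(\hat a,\bar b)}s\le\frac{E+tP_2}s\le W.$$

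*Step 2: a lower field.* Repeat Step 1 with $\hat a\wedge A(\hat u-2\tilde\beta)$ and $\hat b\wedge B(\hat v-t)$, reversing all shifts and exchanging (9) with (10). This gives $u^\downarrow\le u-s$ with $|A(u^\downarrow)|\ge p-W$. The vector $\chi=A(u^\uparrow)-A(u^\downarrow)$ is thus nonnegative, and $|\chi|\le2W$.

*Step 3: sampling columns.* For every choice of column indices $j_1,j_1',\dots,j_k,j_k'$, form

$$u'=\hat u+\frac{\tilde\beta}k\sum_{l=1}^k(C_{\cdot j_l}-C_{\cdot j_l'}),\qquad\tilde u=(u^\downarrow+s)\vee\big(u'\wedge(u^\uparrow-s)\big),$$

and add $\tilde u$ to the list. There are at most $d^{2k}$ choices.

To see that one choice works, draw the $j_l$ from $(b-\hat b)^+/\beta$ and the $j_l'$ from $(\hat b-b)^+/\beta$, all independently. The clipping interval contains $u$, so clipping does not increase the error in any coordinate. Hence $e=\tilde u-u$ satisfies $\|e\|_\infty\le2\tilde\beta$, and each of its coordinates has mean absolute value at most

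$$\tilde\beta/\sqrt k+(\tilde\beta-\beta)\le2\tilde\beta/\sqrt k.$$

Since $\tau\|e\|_\infty\le s$, the four fields $u$, $\tilde u$, $u-\tau e$ and $\tilde u+\tau e$ lie between $u^\downarrow$ and $u^\uparrow$. By (11) and the monotonicity of $A$, the fields $u$ and $\tilde u$ are $r$-close with $r=\sum_i\chi_i|e_i|$. Finally,

$$\mathbb Er\le\frac{4W\tilde\beta}{\sqrt k}=\frac{1056E}{\kappa^4\sqrt k}\le\frac E{8T}.\qquad∎$$

### 3.4 The algorithm

We need one subroutine. Let $p$ be a multiple of $h$ between the smallest and largest values of $|x|$ on $\operatorname{supp}\mu$. Given $u$, the subroutine minimizes $I_u(a)$ subject to $|a|=p$, within additive error one.

If $p$ is an extreme value, there is only one feasible point. Otherwise, bisection finds scalars $t_1\le t_2\le t_1+1/M$ with $|A(u+t_1)|\le p\le|A(u+t_2)|$. It can start from $\pm(\|u\|_\infty+(\ell+2\log d)/h)$. Both means minimize the convex function $I_u-t_1|\cdot|$ within error one, and hence so does their convex combination of mass $p$. The same subroutine applies to $J_v$.

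For each of the at most $(d+1)^2$ admissible pairs of masses $(p,q)$, start from any $(\hat a,\hat b)$ with these masses. Let $E_0$ be the smallest power of two that is at least $M^2+\ell$. For $E=E_0,E_0/2,\dots,1$, do the following.

1. Add $\mathcal L(\hat a,\hat b,E)$ to $\mathcal U$.
2. For each $\tilde u$ in this list, use the subroutine to minimize $I_{\tilde u}(a')$ subject to $|a'|=p$, and then $J_{C^\top a'}(b')$ subject to $|b'|=q$.
3. Replace $(\hat a,\hat b)$ by the resulting pair $(a',b')$ of smallest gap.

**Proof of Theorem 2.** The construction takes polynomial time. Fix $S$ of positive probability, and take $\rho_1,a,b,L$ from Proposition 3. Note that $L\ge1$. Consider the run with $p=|a|$ and $q=|b|$.

We claim that $\Delta(\hat a,\hat b)\le E$ at every stage up to and including the first one with $E<8T^2L$. This holds initially. Suppose that it holds at a stage with $E\ge8T^2L$, and put $r=1+E/(8T)$. By Proposition 6, some $\tilde u$ in the list is $r$-close to $u=Cb$. Since $I_u(a)\le L$, the corresponding $a'$ satisfies

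$$I_{\tilde u}(a')\le I_{\tilde u}(a)+1\le TL+r+1,\qquad I_u(a')\le T(TL+r+1)+r.$$

By (7),

$$\Delta(a',b')\le\Delta(a',b)+1\le L+I_u(a')+1\le(T^2+1)L+2T+2+E/4\le E/2.$$

This proves the claim.

At the first stage with $E<8T^2L$ we also have $\Delta(a,b)\le E$, because either $E=E_0$ or $E\ge4T^2L$. Proposition 6 then gives $\tilde u\in\mathcal U$ with

$$-\log\mu_{\tilde u}(S)\le\mathrm{KL}(\rho_1\|\mu_{\tilde u})\le TL+1+E/(8T)\le3TL.$$

Since $3T(1+1/\kappa)\le102/\kappa^2$, this proves (4).

Now let $Q$ be the uniform mixture of the $\mu_u$ for $u\in\mathcal U$, and let $\pi_1$ be the first marginal of $\pi$. Set

$$\delta=\varepsilon^2/25,\qquad H=\#\mathcal U\cdot\big((d+1)^2/\delta\big)^{102/\kappa^2}.$$

The set $S=\{x:\pi_1(x)>HQ(x)\}$ has $Q(S)<1/H$, so (4) gives $\pi_1(S)<\delta$. The importance weight

$$\omega(x)=\mu(x)e^{\Psi(C^\top x)}/Q(x)=Z\pi_1(x)/Q(x)$$

is computable. Let $\hat Z$ be its average over $\lceil H/\delta^3\rceil$ independent draws from $Q$.

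Under $Q$, the variable $\omega\mathbf 1_{S^c}/Z$ has mean in $(1-\delta,1]$ and variance at most $H$. The variable $\omega\mathbf 1_S/Z$ has mean below $\delta$. By the inequalities of Chebyshev and Markov, $|\hat Z/Z-1|\le2\sqrt\delta$ with probability at least $1-2\sqrt\delta$.

To sample, draw $x$ from $Q$ and accept it with probability $\min(1,\omega(x)/(2H\hat Z))$. If $Z/2\le\hat Z\le2Z$, the acceptance rate is at least $(1-\delta)/(4H)$. The accepted law is proportional to a measure lying between $\pi_1\mathbf 1_{S^c}$ and $\pi_1$, so it is within $\delta$ of $\pi_1$. Stopping after $O(H\log(1/\delta))$ trials adds an error of at most $\delta$. Finally, draw $y$ from the product measure $\nu_{C^\top x}$. The total error is at most $2\sqrt\delta+2\delta\le\varepsilon$. ∎

## 4 Lower bounds

In this section $\lambda=\lambda_\gamma$ is part of the input. It is given explicitly, as a step function plus a multiple of $w^{-1}\mathbf 1_{(0,1)}(w)$.

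We will design a measure $\lambda_0$ with two atoms in $[1/2,R]$, where $R=N^{O(1)}$, whose masses lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. Let $\mathcal M_0(z)$ be the marginal likelihood computed with $\lambda_0$ and with no unobserved mass. To obtain an intensity satisfying (1), spread each atom uniformly over an interval of length $\zeta$ to its left. Call the resulting density $\lambda_0^\zeta$, and put

$$\lambda(w)=\zeta\lambda_0^\zeta(w)+\zeta^2w^{-1}\mathbf 1_{(0,1)}(w).$$

For a suitable $\zeta=2^{-N^{O(1)}}$ we have

$$\mathcal M(z)=\zeta^N\mathcal M_0(z)(1+o(1)).\tag{13}$$

Indeed, $\mathcal M_0(z)\ge2^{-N^{O(1)}}$, and there are three sources of error in $\zeta^{-N}\mathcal M(z)$, each at most $\zeta2^{N^{O(1)}}$. First, the atoms move by at most $\zeta$, and the likelihood has a polynomial Lipschitz constant. Second, the unobserved masses have means at most $\zeta2^{N^{O(1)}}$. Third, terms using the second part of $\lambda$ carry an extra factor $\zeta$. Their integrals are at most $2^{N^{O(1)}}$, because every vertex has an edge, so the likelihood is at most $2R$ times the geometric mean of the weights.

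The same estimates allow rounding the masses to rationals, and they apply to the unipartite model below.

**Proposition 7** *Approximating $\mathcal M(z)$ within a factor of two is #BIS-hard, even for intensities supported in $(0,R]$ with $R=O(\sqrt{\log N})$.*

**Proof.** Let $F$ be a bipartite graph with $D$ vertices and $i(F)$ independent sets. Add $D+2$ auxiliary vertices on each side. Join all auxiliary pairs on opposite sides except for a perfect matching. Join each original vertex to enough auxiliary vertices to make its degree $D$. Call the result $F'$. Its auxiliary vertices have degree at least $D+1$.

Let $z$ be the bipartite complement of $F'$. It has no isolated vertex. Put

$$r=\lceil\sqrt{3\log N}\rceil,\qquad q=e^{-r^2}\le N^{-3},\qquad\lambda_0=\delta_r+q^{-D}\delta_{2r}.$$

Write the weights as $r(1+x_v)$ with $x_v\in\{0,1\}$. The edges of $z$ together contribute a factor between $(1-q)^{N^2}$ and one. Each edge $uv$ of $F'$ contributes $q^{(1+x_u)(1+x_v)}$. If $F'$ has $m$ edges, then

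$$\mathcal M_0(z)=(1+o(1))\,q^m\sum_xq^{\,\sum_v(\deg_{F'}v-D)x_v+\sum_{uv\in F'}x_ux_v}.$$

Each independent set of $F$ contributes one to the sum. Any set $\{v:x_v=1\}$ becomes an independent set of $F$ after removing its auxiliary vertices and one endpoint of each remaining edge. The number of vertices removed is at most the exponent of $q$. The sum therefore lies between $i(F)$ and $(1+q)^Ni(F)$.

By (13), an approximation of $\mathcal M(z)$ gives $i(F)$ within a constant factor. Applying this to $O(1/\varepsilon)$ disjoint copies of a graph gives relative error $\varepsilon$. ∎

In the unipartite model of Caron and Fox [5] there is a single CRM. An edge $ij$ has probability $1-e^{-2w_iw_j}$, and a loop has probability $1-e^{-w_i^2}$. Its marginal likelihood is defined as in (2).

**Proposition 8** *In the unipartite model, approximating the marginal likelihood within a factor $e^N$ is NP-hard, even for intensities supported in $(0,1]$.*

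**Proof.** Computing the maximum cut $\operatorname{mc}(F)$ of a cubic graph $F$ is NP-hard [21]. Let $F$ have $D$ vertices. Take two disjoint copies of $F$ and replace each vertex by $t=40D$ nonadjacent twins. The resulting graph $F'$ is $3t$-regular and has $N=2tD$ vertices.

The size of a cut is multilinear in the numbers of twins on each side, so $\operatorname{mc}(F')=2t^2\operatorname{mc}(F)$. Using complementary cuts in the two copies shows that a set of size $N/2$ attains this maximum.

Let $z$ be the loopless complement of $F'$, and let $\lambda_0=\delta_{1/2}+\phi\delta_1$. Write the weights as $(1+x_v)/2$. The log-likelihood of a pair is an affine function of $x_u+x_v$, minus $c_{z_{uv}}x_ux_v$. By (5),

$$c_z=\int_{1/2}^1\int_{1/2}^12\varphi_z(2ss')\,ds\,ds',\qquad c_0=\tfrac12,\qquad0<c_1\le\tfrac14.$$

Let $V=\{v:x_v=1\}$. It spans $(3t\,\#V-\operatorname{cut}_{F'}(V))/2$ edges of $F'$. Since $F'$ is regular, all linear terms, including those from absent loops, add up to a multiple of $\#V$. We can thus choose $\phi$, with $|\log\phi|=O(N)$, so that the log-weight of $V$ is

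$$c-\frac{c_1}2\left(\#V-\frac N2\right)^2+\frac{c_0-c_1}2\operatorname{cut}_{F'}(V)$$

for an explicit constant $c$. Consequently

$$0\le\log\mathcal M_0(z)-c-(c_0-c_1)t^2\operatorname{mc}(F)\le N\log2.$$

As $(c_0-c_1)t^2\ge5N$, an estimate of $\log\mathcal M(z)$ within $N$ determines $\operatorname{mc}(F)$. ∎

## 5 Discussion

**Running time.** The polynomial in Theorem 2 has degree $O(\kappa^{-10})$ with a very large constant, and $\kappa=e^{-R^2}/2$ in Theorem 1. The algorithm establishes tractability and is not practical as it stands. Proposition 7 shows that a dependence polynomial in $1/\kappa$ would solve #BIS as well. Intensities with unbounded support, including the untruncated generalized gamma process, are not covered by Theorem 1.

**Connection to variational inference.** Taking $S=X$ in Proposition 3 shows that the best product approximation to (3) has divergence at most $2(1+1/\kappa)\log(d+1)$. This holds at every temperature and for all fields. By comparison, the general bound for Ising models with coupling matrix $\mathbf J$ is $O(d^{2/3}\|\mathbf J\|_F^{2/3})$ [13].

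**Other priors.** The proof of Theorem 1 uses only the product form of the prior in (2), the bound on the observed weights, and the means of the unobserved masses. It therefore also applies to a fixed set of readers with independent bounded weights, whose priors may depend on covariates.

## 6 Illustration: slow mixing under a beta process prior

One sweep of the Gibbs sampler of [4] first draws a truncated exponential latent variable for each edge. It then updates all book weights, and then all reader weights, from their full conditionals. The weights on one side are independent given the latent variables and the other side. We show that this sampler can fail for a standard prior whose jumps are bounded by one.

**Proposition 9** *Let $\lambda(w)=\lambda_\gamma(w)=w^{-1}(1-w)^{-1/2}\mathbf 1_{(0,1)}(w)$. Let $n=K$ be even, and let $z$ be any symmetric binary matrix with all row sums equal to $n/2$. For large $n$, the total variation mixing time of the Gibbs sampler is at least $e^{cn}$, where $c>0$ is an absolute constant.*

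**Proof.** Let $\bar\gamma$ and $\bar w$ be the averages of the observed weights, and put $w_*=\sqrt{\log2}\approx0.833$. Below, $c$ and $c'$ denote positive constants that may change. We first show that, for a small fixed $\eta>0$, the posterior satisfies

$$P(|\bar\gamma-\bar w|\le2\eta\mid z)\le e^{-cn}.\tag{14}$$

Integrating out $\gamma_0$ and $w_0$ contributes a factor between $e^{-o(n)}$ and one, uniformly in the observed weights, because $g$ charges every neighbourhood of zero.

*Step 1: most weights are near $w_*$.* As functions of $s=\log(\gamma w)\le0$, the log-likelihoods $-e^s$ and $\log(1-\exp(-e^s))$ have strictly negative second derivatives. Their slopes at $s_*=\log\log2$ are opposite. Let $D_0(s)$ and $D_1(s)$ be their distances below their tangents at $s_*$. Then

$$D_z(s)\ge c(e^s-\log2)^2,\qquad D_1(s)\ge c|s|-c'.$$

Half the entries of each row and column are edges, so the linear terms cancel in the sum over entries. The likelihood of the observed block is thus proportional to $\exp(-\sum_{ij}D_{z_{ij}}(\log\gamma_iw_j))$.

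The integral of this function against the intensities is at least $e^{-O(n\log n)}$, as one sees by keeping all weights within $1/n$ of $w_*$. The integral of its square root is at most $e^{O(n)}$, as one sees by keeping only the factors of a perfect matching of $z$. It follows that

$$\sum_{ij}(\gamma_iw_j-\log2)^2\le\eta^2n^2$$

except with posterior probability $e^{-c\eta^2n^2+O(n\log n)}$. If also $|\bar\gamma-\bar w|\le2\eta$, averaging over rows and over columns gives

$$\sum_i|\gamma_i-w_*|+\sum_j|w_j-w_*|=O(\eta n).\tag{15}$$

*Step 2: no weight is near one.* Condition on book weights with $\sum_j|w_j-w_*|=O(\eta n)$. With $x=\gamma_iw_*$, the derivative of the log-likelihood in $\log\gamma_i$ is at most

$$\frac n2\left(\frac x{e^x-1}-x\right)+O(\eta n).$$

For small $\eta$ this is at most $-cn$ when $\gamma_i\ge0.85$. Comparing the intervals $[0.85,0.87]$ and $(0.9,1)$ shows that $\gamma_i>0.9$ has conditional probability $O(e^{-cn})$. The same argument applies to books.

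*Step 3: rescaling increases the posterior mass.* Consider the set where (15) holds and all observed weights are at most $0.9$. The map $(\gamma,w)\mapsto(1.1\gamma,w/1.1)$ preserves the likelihood of the observed block and the measure $\prod d\gamma_i/\gamma_i\prod dw_j/w_j$. On this set, it multiplies the remaining factors by at least $\exp(n(c_*-O(\eta)-o(1)))$, where

$$c_*=\frac12\log\frac{(1-w_*)^2}{(1-1.1w_*)(1-w_*/1.1)}>0.$$

For small $\eta$ the set therefore has posterior probability at most $e^{-cn}$. This proves (14).

*Step 4: the sampler cannot cross.* Run the sampler from stationarity. The book weights before and after their update are conditionally independent and identically distributed, with independent coordinates in $[0,1]$. By Hoeffding's inequality, $\bar w$ moves by more than $\eta$ with probability at most $2e^{-n\eta^2/2}$. The same holds for $\bar\gamma$. Together with (14), this shows that a sweep changes the sign of $\bar\gamma-\bar w$ with probability at most $e^{-cn}$.

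By symmetry, each sign has posterior probability $1/2$. Start the sampler from the posterior conditioned on one sign. After $m$ sweeps, its total variation distance from the posterior is at least $1/2-2me^{-cn}$. ∎
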